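\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\Real}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\BA}{\mathbf A}
\newcommand{\BK}{\mathbf K}
\newcommand{\BI}{\mathbf I}
\newcommand{\BM}{\mathbf M}
\newcommand{\BT}{\mathbf T}
\newcommand{\BZ}{\mathbf Z}
\newcommand{\BPhi}{\boldsymbol\Phi}
\newcommand{\BPsi}{\boldsymbol\Psi}
\newcommand{\CalE}{\mathcal E}
\newcommand{\CalB}{\mathcal B}
\newcommand{\CalH}{\mathcal H}
\newcommand{\CalO}{\mathcal O}
\newcommand{\CalP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Kernel Packets for Isotropic Mat\'ern Fields:\\
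Stable Bases with Optimal Super-Exponential Decay on Scattered Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel packets (KPs) are compactly supported combinations of kernel translates. They turn one-dimensional Gaussian process (GP) regression into a banded problem. In dimension $D\ge2$ they have been available only for product and additive kernels. For isotropic Mat\'ern kernels, the best known stable bases on scattered points decay exponentially.
We determine what replaces compact support in this setting. Consider a GP on the torus defined by an elliptic equation with analytic coefficients, observed at $n$ random points with spacing $h=n^{-1/D}$. We prove that the kernel translates can be recombined into a stable basis that decays like $\exp\{-c(r/h)^{D/(D-1)}\}$ at distance $r$. In the plane this is Gaussian decay. Local least squares then gives an $\eps$-accurate KP factorization with $\CalO(\log^{D-1}(n/\eps))$ nonzeros per row, up to a factor $(\log\log n)^2$ when $D=2$. The corresponding bound for Vecchia and sparse Cholesky factors is $\CalO(\log^{D}(n/\eps))$. We also prove that the exponent is optimal, that no non-Markov Mat\'ern kernel attains it, and that the main theorem fails on a lattice with one displaced point.
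\end{abstract}

\section{Introduction}

Gaussian process (GP) regression is a standard tool in spatial statistics and computer experiments, and its main cost comes from a dense $n\times n$ covariance matrix $\BK$. When the input is one-dimensional and the process solves a stochastic differential equation of order $m$, this cost can be avoided. One way is the state space (SS) representation \cite{HS10}. Another is the method of kernel packets (KPs), introduced by Chen, Ding and Tuo \cite{CDT22} and derived from the forward and backward SS models by Ding, Tuo and Zou \cite{DTZ24}. It combines $2m+1$ neighbouring kernel translates into one compactly supported function. These functions give a factorization $\BK=\BA^{-1}\BPhi$ with banded $\BA$ and $\BPhi$. The same factors serve every noise level, and a prediction involves only a few basis functions.

The question left by this theory is how much of it survives for scattered data in dimension $D\ge2$. The multi-dimensional packets of \cite{DTZ24} require a product or additive kernel. They are shown to vanish on the $2^D$ corner orthants of a box, and the complement of these orthants is unbounded. No KP theory has been available for the isotropic Mat\'ern kernel, although it is the usual spatial model and, for suitable smoothness, is Markov \cite{LRL11}.

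In this work we construct KP bases for such Markov fields and find their best possible rate of decay. Our contributions are as follows.
\begin{enumerate}
\item On random designs, including arbitrarily small fixed jitters of any quasi-uniform design, there is a stable KP basis with decay $\exp\{-c(r/h)^{D/(D-1)}\}$ (Theorem~\ref{thm:main}). The key step is a sampling theorem for solutions of elliptic equations (Theorem~\ref{thm:sampling}).
\item An algorithm that uses only kernel values at neighbouring points computes an $\eps$-accurate KP factorization with $\CalO(k)$ nonzeros per row in $\CalO(nk^2)$ operations. Here $k=\log^{D-1}(n/\eps)+\log n\,(\log\log n)^D$ (Theorem~\ref{thm:alg}).
\item The exponent cannot be improved, the Markov property is necessary within the Mat\'ern family, and randomness cannot be replaced by quasi-uniformity (Theorems~\ref{thm:lower} and~\ref{thm:defect}).
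\end{enumerate}

\subsection{Literature review}

Localized combinations of radial kernels have a long history. Polyharmonic B-splines \cite{Rabut92} and the decay elements of \cite{BCM99} cancel finitely many moments and decay algebraically. The latter paper also computes approximate cardinal functions by local least squares, as our algorithm does. Lagrange functions on quasi-uniform designs decay exponentially \cite{HNW10}, which leads to bases with $\CalO(\log^2n)$ centres each on the sphere \cite{FHNWW13}. Exponential decay also underlies the sparse Cholesky and Vecchia approximations of \cite{SSO21,SKO21,KSGK24}. These need $\CalO(n\log^D(n/\eps))$ storage and $\CalO(n\log^{2D}(n/\eps))$ time. They allow rough coefficients and deterministic designs, and they provide determinants, none of which we obtain. Multipole expansions \cite{GR87} and multiscale bases \cite{TW03} compress kernel matrices by using all length scales, so they do not give a local basis. For product and $\ell_1$ Mat\'ern kernels, exact fast multiplication is given in \cite{LWG25}.

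The closest earlier idea comes from numerical homogenization. Hauck and Peterseim \cite{HP23} combine responses to piecewise constant sources on a mesh and conjecture a localization error with the exponent $D/(D-1)$. Super-exponential decay of this error was proved recently in \cite{HMP26}. Stability of the resulting family is a separate question and is an assumption in \cite{HP23}. To our knowledge, no stable basis with faster than exponential decay was known for kernel translates at scattered points when $D\ge2$. Our sampling theorem has a classical analogue for entire functions of order two \cite{SW92}. Its proof uses a counting argument of the sample compression type \cite{FW95} and a growth iteration in the manner of Domar \cite{Domar58}. Related propagation of smallness for discrete harmonic functions appears in \cite{BLMS22}.

\section{Preliminaries}

We fix $D\ge2$ and work on the torus $\Real^D/\Z^D$ with geodesic distance $|s-t|$. Balls $B(z,r)$ are closed. We write $\|u\|_S=\sup_S|u|$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Let $y$ be a centred GP with kernel $K$, observed at $\BT=\{t_1,\dots,t_n\}$ with noise variance $\sigma^2$. With $\BK=K(\BT,\BT)$ and data $\BZ$, the posterior mean is
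\begin{equation}\label{eq:mean}
\hat y(t)=K(t,\BT)(\BK+\sigma^2\BI)^{-1}\BZ .
\end{equation}

\subsection{Markov fields and designs}

\begin{condition}\label{cond:K}
$K$ is the Green's function of $P=\sum_{|\alpha|,|\alpha'|\le m}(-1)^{|\alpha|}\partial^\alpha(p_{\alpha\alpha'}\partial^{\alpha'}\,\cdot\,)$, where $m>D/2$ is an integer and the functions $p_{\alpha\alpha'}=p_{\alpha'\alpha}$ are real analytic. The form $\CalE(u,v)=\sum\int p_{\alpha\alpha'}\,\partial^\alpha u\,\partial^{\alpha'}v$ satisfies $\CalE(u,u)\ge c\|u\|_{H^m}^2$ for some $c>0$.
\end{condition}

This covers the equation $\mathcal Ly=W$, where $W$ is white noise and $\mathcal L:H^m\to L^2$ is an invertible differential operator of order $m$ with analytic coefficients. In that case $P=\mathcal L^*\mathcal L$. The isotropic Mat\'ern kernel of smoothness $\nu>0$ is
\begin{equation}\label{eq:matern}
K(s,t)=\sum_{\omega\in2\pi\Z^D}(\kappa^2+|\omega|^2)^{-m}e^{\mathrm i\omega\cdot(s-t)},\qquad m=\nu+D/2,\quad\kappa>0 .
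\end{equation}
It satisfies Condition~\ref{cond:K} with $P=(\kappa^2-\Delta)^m$ when $m$ is an integer, which is the Markov case. Throughout,
\[
h=n^{-1/D},\qquad \beta=\frac D{D-1},\qquad \tau=h^{2m-D},\qquad \rho_n=(\log n)^{1/D}\log\log n .
\]

\begin{condition}\label{cond:T}
The points $t_1,\dots,t_n$ are independent and have densities $f_1,\dots,f_n$. For a constant $\Gamma\ge1$, the sum $f=\sum_if_i$ satisfies $f\le\Gamma n$, and $\int_Bf\ge1$ for every ball $B$ of radius $\Gamma h$.
\end{condition}

Examples are stratified samples and i.i.d.\ points with a density bounded above and below. Another is any quasi-uniform design in which each point is moved uniformly within a ball of radius $\delta h$, for any fixed $\delta>0$. We call a set \emph{separated} if its points are at least $h/\Gamma$ apart. The positive constants $c,C$ depend only on $D$, $K$ and $\Gamma$, and may change from line to line. All statements assume $n\ge C$.

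\subsection{Definition of approximate kernel packets}

\begin{definition}\label{def:rep}
An \emph{$\eps$-accurate KP representation} with radii $r_1,\dots,r_n$ consists of an invertible matrix $\BA$ and a vector of functions $\psi=(\psi_1,\dots,\psi_n)^\top$ such that
\begin{enumerate}
\item $\BA_{ij}=0$ if $|t_j-t_i|>r_i$, and $\psi_i(t)=0$ if $|t-t_i|>r_i$;
\item $\|K(\BT,t)-\BA^{-1}\psi(t)\|_2\le\eps$ for every $t$.
\end{enumerate}
Its \emph{size} is $n^{-1}\sum_i(r_i/h)^D$.
\end{definition}

Up to a constant, the size is the average number of the balls $B(t_i,r_i)$ that contain a point of the torus. In one dimension, KPs achieve $\eps=0$ with bounded overlap. For a matrix $\BA$ we write
\[
\phi_i=\sum_j\BA_{ij}K(\cdot,t_j),\qquad \BPhi=[\phi_i(t_j)]=\BA\BK,\qquad \BPsi=[\psi_i(t_j)] .
\]

\section{Kernel Packets for Markov Fields}

We first explain where the exponent $\beta$ comes from, and then state the main theorem and the algorithm.

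\subsection{Kernel packets from local solutions}

Let $\CalH(B)$ be the space of functions on a ball $B$ that solve $Pu=0$ in a neighbourhood of $B$. If $t\notin B$, then $K(\cdot,t)\in\CalH(B)$. Hence $\sum_{t_j\in B}a_jK(\cdot,t_j)$ vanishes outside $B$ whenever
\begin{equation}\label{eq:KPeq}
\sum_{t_j\in B}a_ju(t_j)=0\qquad\text{for all }u\in\CalH(B).
\end{equation}
For $D=1$ the space $\CalH(B)$ has dimension $2m$, and \eqref{eq:KPeq} corresponds to the $2m$ forward and backward KP equations of \cite{DTZ24}. For $D\ge2$ the dimension is infinite. However, the Taylor polynomials of degree $q$ of the solutions span only $\CalO(q^{D-1})$ dimensions. A ball of radius $Rh$ contains about $R^D$ points, so we can satisfy \eqref{eq:KPeq} up to degree $q\asymp R^\beta$. The remaining tail has size $e^{-cq}$.

This count produces individual packets, but it does not say whether they form a stable basis. Theorem~\ref{thm:defect} shows that they need not. The obstruction is a solution of $Pu=0$ that grows slowly but is abnormally small on the design. On a random design there is no such solution.

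\begin{theorem}[Sampling theorem]\label{thm:sampling}
Under Conditions~\ref{cond:K} and~\ref{cond:T}, the following holds with probability at least $1-1/n$. For every point $z$, every $R\in[C\rho_n,c/h]$ and every $u\in\CalH(B(z,2Rh))$,
\begin{equation}\label{eq:sampling}
\|u\|_{B(z,Rh)}\le C\|u\|_{\BT\cap B(z,2Rh)}+e^{-cR^\beta}\|u\|_{B(z,2Rh)} .
\end{equation}
\end{theorem}

The essential feature is that the first constant does not depend on $R$. By duality, any source in the small ball can be replaced by sources of comparable total mass at the design points, leaving a residual of relative size $e^{-cR^\beta}$. We use this to remove the tail of an exponentially decaying basis function while changing the function very little, so that stability is preserved.

\subsection{Main theorem and algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Conditions~\ref{cond:K} and~\ref{cond:T}, with probability at least $1-1/n$ there is an invertible matrix $\BA$ with the following properties.
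\begin{enumerate}
\item[(a)] Whenever $|t-t_i|\ge C\rho_nh$ and $|t_j-t_i|\ge C\rho_nh$,
\[
|\phi_i(t)|\le\exp\{-c(|t-t_i|/h)^{\beta}\},\qquad \tau|\BA_{ij}|\le\exp\{-c(|t_j-t_i|/h)^{\beta}\}.
\]
\item[(b)] $\|\BPhi+\tau\BA-\BI\|_2\le1/2$.
\item[(c)] If the design is separated, all singular values of $\BPhi$ lie in $[c,C]$.
\end{enumerate}
\end{theorem}

The term $\tau\BA$ in (b) accommodates the nearly coincident points that occur in i.i.d.\ designs. The proof of Theorem~\ref{thm:main} uses duality, but packets of any prescribed accuracy can be computed directly. For $0<\eps<1$, put
\begin{equation}\label{eq:k}
k=\log^{D-1}(n/\eps)+\log n\,(\log\log n)^D .
\end{equation}

\begin{algo}[Computing $\BA$ and $\psi$]\label{alg}
Set $R=C_1k^{1/D}$ and $w=(n/\eps)^{C_2}$. Partition the torus into congruent cubes with diameter between $Rh/2$ and $Rh$. For each cube, with centre $z$:
\begin{enumerate}
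\item Let $I$ index the design points in $B(z,3Rh)$, and let $I'$ index those in $B(z,8Rh)\setminus B(z,3Rh)$.
\item For each $t_i$ in the cube, take as row $i$ of $\BA$ the vector $a\in\Real^I$, extended by zeros, that minimizes
\begin{equation}\label{eq:LS}
\|(\BK_{II}+\tau\BI)a-e_i\|_2^2+w^2\|\BK_{I'I}\,a\|_2^2 .
\end{equation}
\item Set $\psi_i=\phi_i$ on $B(z,6Rh)$ and $\psi_i=0$ elsewhere.
\end{enumerate}
\end{algo}

We count exact real operations and regard a kernel evaluation as one operation.

\begin{theorem}\label{thm:alg}
Under Conditions~\ref{cond:K} and~\ref{cond:T}, there are constants $C_1,C_2$ for which the following holds with probability at least $1-1/n$. For every $\eps$ with $k\le cn$, Algorithm~\ref{alg} returns an $\eps$-accurate KP representation of size $\CalO(k)$ in $\CalO(nk^2)$ operations. Each row of $\BA$, each row of $\BPsi$ and each vector $\psi(t)$ has $\CalO(k)$ nonzero entries. Properties (b) and (c) of Theorem~\ref{thm:main} also hold.
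\end{theorem}

Theorem~\ref{thm:sampling} is proved in Appendix~\ref{app:sampling}, and Theorems~\ref{thm:main} and~\ref{thm:alg} in Appendix~\ref{app:main}. Away from the boundary of the unit cube, the same coefficients give packets for the Mat\'ern kernel on $\Real^D$; see Remark~\ref{rem:whole}.

\section{Limits of Kernel Packets}

\subsection{Optimality and the Markov property}

The next result assumes neither a random design nor any bound on the conditioning of $\BA$.

\begin{theorem}\label{thm:lower}
Let $K$ be the Mat\'ern kernel \eqref{eq:matern}, and suppose the design has a separated subset of at least $n/\Gamma$ points. If $0\le\eps\le n^{-C}$, every $\eps$-accurate KP representation has size at least
\[
\begin{cases}
c\min\{\log^{D-1}(1/\eps),\,n\},&\text{if $\nu+D/2$ is an integer},\\
c\min\{\log^{D}(1/\eps),\,n\},&\text{otherwise}.
\end{cases}
\]
\end{theorem}

Designs satisfying Condition~\ref{cond:T} meet this hypothesis with high probability, after enlarging $\Gamma$ (Remark~\ref{rem:sep}). Thus, for a Markov Mat\'ern field on a random design, with $\eps\le n^{-C}$ and $k\le cn$, the optimal size has exact order $\log^{D-1}(1/\eps)$. When $D=2$ this conclusion also requires $\log(1/\eps)\ge\log n\,(\log\log n)^2$.

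The case $\eps=0$ shows that exact local KP bases do not exist for these kernels. The exponent $\beta$ in Theorem~\ref{thm:main} cannot be raised either. Indeed, (b) gives $\|\BA^{-1}\|_2\le n^C$, so truncating a basis with a larger exponent at radius $h\log n$ would contradict Theorem~\ref{thm:lower}.

\subsection{A design with only exponential decay}

\begin{theorem}\label{thm:defect}
Let $K$ be the Mat\'ern kernel with integer $m$, and let $1/h$ be an integer. Let $\BT$ be the lattice $h\Z^D/\Z^D$ with the origin moved to $(h/2,0,\dots,0)$. There is a constant $C_*$ with the following property. If $\BA$ is invertible and $|\phi_i(t)|\le Me^{-C_*|t-t_i|/h}$ for all $i$ and $t$, then $M\|\BPhi^{-1}\|_2\ge e^{1/h}$.
\end{theorem}

After a small random jitter of this design, Theorem~\ref{thm:main} gives such a basis with $M\|\BPhi^{-1}\|_2\le n^C$. Theorems~\ref{thm:lower} and~\ref{thm:defect} are proved in Appendix~\ref{app:lower}.

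\section{Training and Prediction via KPs}

An $\eps$-accurate representation satisfies
\[
\|\BK+\sigma^2\BI-\BA^{-1}(\BPsi+\sigma^2\BA)\|_2\le\sqrt n\,\eps\qquad\text{for every }\sigma^2\ge0 .
\]
As in one dimension, a single pair of sparse matrices therefore serves all noise levels. When the noise is small, the sparse system is also well conditioned.

\begin{corollary}\label{cor:train}
In the setting of Theorem~\ref{thm:alg}, suppose that $\tau/\Gamma\le\sigma^2\le\Gamma\tau$, or that the design is separated and $0\le\sigma^2\le\Gamma\tau$. After $\CalO(nk^2)$ operations of training, the posterior mean at any point can be evaluated in $\CalO(k)$ operations with error at most $\eps\|\BZ\|_2$.
\end{corollary}

\begin{proof}
By \eqref{eq:mean}, $\hat y(t)=\phi(t)^\top(\BPhi+\sigma^2\BA)^{-\top}\BZ$. By \eqref{eq:cond} below, the singular values of $\BPhi+\sigma^2\BA$ lie in $[c,C]$. By \eqref{eq:trunc}, replacing $\phi,\BPhi$ with $\psi,\BPsi$ preserves this property and changes $\hat y(t)$ by at most $n^Cw^{-1}\|\BZ\|_2$.

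Conjugate gradients on the normal equations solves $(\BPsi+\sigma^2\BA)^\top v=\BZ$ to relative accuracy $1/w$ in $\CalO(\log w)=\CalO(k)$ steps, each of cost $\CalO(nk)$. The total error is at most $\eps\|\BZ\|_2$ if $C_2$ is large. For each cube, store the $\CalO(k)$ kernel coefficients of $\sum v_i\psi_i$, where the sum runs over the design points in that cube. Only $\CalO(1)$ cubes contribute at any $t$.
\end{proof}

\section{Conclusion}

On random scattered designs, the multi-dimensional counterpart of a compactly supported KP basis is a stable basis with decay $\exp\{-c(r/h)^{D/(D-1)}\}$. The exponent is optimal, and within the Mat\'ern family it characterizes the Markov kernels. We have not treated boundary packets, non-analytic coefficients, determinants, or fast solution of the sparse system at other noise levels. We do not know whether the factor $\log\log n$ in $\rho_n$ is needed. The constants are not optimized, and the algorithm has not been tested numerically.

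\appendix

\section{Technical Details of the Sampling Theorem}\label{app:sampling}

In all appendices we measure length in units of $h$. The torus then has side $1/h$ and volume $n$, and the design is $X=\{x_i=t_i/h\}$. We replace $K$ with $\tau^{-1}K(h\,\cdot,h\,\cdot)$, $\BA$ with $\tau\BA$, and $p_{\alpha\alpha'}$ with $h^{2m-|\alpha|-|\alpha'|}p_{\alpha\alpha'}(h\,\cdot)$, and we keep the same letters. The matrix $\BPhi$ is unchanged, and the matrix $\BPhi+\tau\BA$ of Theorem~\ref{thm:main} becomes $\BA(\BK+\BI)$. The new $K$ is the reproducing kernel of the new form $\CalE$, and
\[
\CalE(v,v)\ge c|v|_{H^m}^2,\qquad |K|\le C/\tau\le n^C ,
\]
where $|v|_{H^l}$ is the Sobolev seminorm of order $l$. Condition~\ref{cond:T} gives $f\le\Gamma$ and $cr^D\le\int_{B(z,r)}f\le Cr^D$ for $\Gamma\le r\le1/(4h)$.

\subsection{Local solutions}

We use two classical results. The first is interior analyticity \cite{MN57}; see also \cite[Theorem 7.5.1]{Hor63} and its proof. There are $c_0\in(0,1/4)$ and $C$ such that, for $0<s\le c_0/h$, every $u\in\CalH(B(z,s))$ is analytic and
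\begin{equation}\label{eq:analytic}
|\partial^\alpha u(z)|\le\alpha!\,C^{1+|\alpha|}s^{-|\alpha|}\|u\|_{B(z,s)} .
\end{equation}
Here $P$ is elliptic because $\CalE$ is coercive. The constant is uniform because, after $B(z,s)$ is dilated to the unit ball, the ellipticity constant and the analytic bounds on the coefficients are uniform in $z$, $s$ and $h$. Let $T_qu$ be the Taylor polynomial of degree $q\ge1$ at $z$. Summing the Taylor series gives, for $\Lambda\ge C$,
\begin{equation}\label{eq:taylor}
\|u-T_qu\|_{B(z,s/\Lambda)}\le(C/\Lambda)^q\|u\|_{B(z,s)} .
\end{equation}

The second is the Remez inequality of \cite{BG73}. If $B$ is a ball, $E\subset B$ has positive volume and $v$ is a polynomial of degree at most $q$, then
\begin{equation}\label{eq:remez}
\|v\|_B\le(4D|B|/|E|)^q\|v\|_E .
\end{equation}

\begin{lemma}\label{lem:dim}
The space $\CalP_q(z)=\{T_qu:\ Pu=0\text{ near }z\}$ has dimension at most $2m(q+1)^{D-1}$.
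\end{lemma}

\begin{proof}
By ellipticity, $Pu=0$ can be solved for $\partial_1^{2m}u$. Differentiating this identity expresses each $\partial^\alpha u(z)$ with $\alpha_1\ge2m$ as a fixed linear combination of derivatives $\partial^{\alpha'}u(z)$ with $|\alpha'|\le|\alpha|$ and $\alpha_1'<\alpha_1$. Hence $T_qu$ is determined by its coefficients with $\alpha_1<2m$.
\end{proof}

\subsection{A Remez inequality on the design}

Fix a set $\mathcal N$ of at most $Cn$ points such that every point of the torus is within distance $1$ of $\mathcal N$.

\begin{lemma}\label{lem:remez}
There are constants $L\ge1$, $c_1>0$ and a scale $\ell=C(\log n)^{1/D}$ such that the following hold with probability at least $1-1/n$.
\begin{enumerate}
\item[(i)] Every ball of radius $r\ge\ell$ contains at least one and at most $Cr^D$ design points.
\item[(ii)] For all $z\in\mathcal N$ and all integers $r\in[\ell,c_0/h]$ and $q\in[1,c_1r^\beta]$,
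\[
\|v\|_{B(z,r)}\le L^q\|v\|_{X\cap B(z,r)}\qquad\text{for all }v\in\CalP_q(z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Chernoff bounds for the balls $B(z,\ell-1)$ with $z\in\mathcal N$, and a covering argument.

For (ii), fix $z,r,q$, and put $B=B(z,r)$, $N=\int_Bf$ and $d=\dim\CalP_q(z)$. By Lemma~\ref{lem:dim}, $d\le N/100$ if $c_1$ is small. For $v\ne0$ let
\[
E_v=\{x\in B:\ |v(x)|\le L^{-q}\|v\|_B\}.
\]
By \eqref{eq:remez}, $|E_v|\le4D|B|/L$. We fix $L$ so large that $\int_{E_v}f\le N/2$ for every $v$.

With probability at least $1-e^{-N/8}$, the ball contains at least $d$ design points. A nonzero polynomial vanishes only on a null set. Adding the points one at a time, we see that almost surely any $d$ design points in $B$ determine an element of $\CalP_q(z)$. The polytope $\{v\in\CalP_q(z):\|v\|_{X\cap B}\le1\}$ is then bounded.

If (ii) fails, this polytope has a vertex $v$ with $\|v\|_B>L^q$, because a norm attains its maximum at a vertex. For this $v$, no design point lies in $B\setminus E_v$. The vertex takes the values $\pm1$ at $d$ points $(x_j)_{j\in J}$ of $B$, and it is determined by these points and signs. Given the points and signs, the probability that all other design points avoid $B\setminus E_v$ is at most
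\[
\exp\Big\{-\sum_{j\notin J}\Pr(x_j\in B\setminus E_v)\Big\}\le e^{d-N/2}.
\]
Moreover $\sum_J\prod_{j\in J}\Pr(x_j\in B)\le N^d/d!$. Summing over $J$ and the signs, we find that such a vertex exists with probability at most
\[
\frac{(2N)^d}{d!}\,e^{d-N/2}\le(2e^2N/d)^de^{-N/2}\le e^{-N/4}.
\]
There are at most $Cn^3$ triples $(z,r,q)$, and $N\ge c\ell^D$. A union bound finishes the proof if the constant in $\ell$ is large.
\end{proof}

The rest of this appendix and Appendix~\ref{app:main} take place on the event of Lemma~\ref{lem:remez} and are deterministic. Note that $\ell\log\ell\asymp\rho_n$.

\subsection{Proof of Theorem~\ref{thm:sampling}}

Let $z'\in\mathcal N$, $r$ and $q$ be as in Lemma~\ref{lem:remez}(ii), with $\Lambda r\le c_0/h$, and let $u\in\CalH(B(z',\Lambda r))$. Apply that lemma to $T_qu$, and use \eqref{eq:taylor} on both sides. The remainders have total coefficient $(1+L^q)(C/\Lambda)^q$. For a large constant $\Lambda$ we obtain
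\begin{equation}\label{eq:local}
\|u\|_{B(z',r)}\le L^q\|u\|_{X\cap B(z',r)}+\tfrac12e^{-q}\|u\|_{B(z',\Lambda r)} .
\end{equation}
We now remove the factor $L^q$ by iterating \eqref{eq:local} with increasing degrees.

Write $B_s=B(z,s)$. Let $C\ell\log\ell\le R\le c_0/(2h)$, let $u\in\CalH(B_{2R})$, and put $\gamma=\lceil\log(2L)\rceil$. If $\|u\|_{B_R}\le e^\gamma\|u\|_{X\cap B_{2R}}$, there is nothing to prove. Otherwise normalize $u$ so that $\|u\|_{B_R}=e^\gamma$. Then $|u|\le1$ on $X\cap B_{2R}$.

Let $F(s)=\log\|u\|_{B_s}$. Choose $z'\in\mathcal N$ within distance $1$ of a maximizer of $|u|$ in $B_s$. If $s+2\Lambda r\le2R$, then \eqref{eq:local} gives
\[
e^{F(s)}\le L^q+\tfrac12e^{F(s+2\Lambda r)-q}.
\]
When $F(s)\ge\gamma q$, the term $L^q$ is at most $\frac12e^{F(s)}$. Therefore
\begin{equation}\label{eq:growth}
F(s)\ge\gamma q\quad\Longrightarrow\quad F(s+2\Lambda r)\ge F(s)+q .
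\end{equation}

Start from $F(R)=\gamma$. At stage $j=0,\dots,J-1$, apply \eqref{eq:growth} exactly $\gamma$ times with
\[
q=2^j,\qquad r=r_j=\big\lceil\max\{\ell,(2^j/c_1)^{1/\beta}\}\big\rceil .
\]
This raises the lower bound on $F$ from $\gamma2^j$ to $\gamma2^{j+1}$. Over all stages, the radius increases by
\[
2\Lambda\gamma\sum_{j<J}r_j\le C'(\ell J+2^{J/\beta}).
\]
Let $J$ be the largest integer with $C'2^{J/\beta}\le R/2$. Then $1\le J\le C\log R$, and $C'\ell J\le R/2$ because $R\ge C\ell\log\ell$. All steps therefore stay inside $B_{2R}$, and
\[
F(2R)-F(R)\ge\gamma(2^J-1)\ge cR^\beta .
\]
This proves \eqref{eq:sampling}.\qed

\section{Technical Details of the KP Construction}\label{app:main}

\subsection{Three lemmas on potentials}

For a finite signed measure $\mu$ with total variation $\|\mu\|$, put $K\mu=\int K(\cdot,s)\,d\mu(s)$. Then $\CalE(K\mu,v)=\int v\,d\mu$ for all $v\in H^m$. We identify a vector $a$ with the measure $\sum_ja_j\delta_{x_j}$. Let $B_R=B(z,R)$. For $R\ge1$, let $\eta_R$ be a smooth cutoff with values in $[0,1]$ that equals $1$ near $B_R$, is supported in $B_{R+1}$, and has derivatives bounded independently of $R$.

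\begin{lemma}\label{lem:pot}
Let $1\le R\le c_0/(3h)$. For every $\mu$ and every $u\in\CalH(B_{R+2})$,
\begin{align}
\Big|\int\eta_Ru\,d\mu\Big|&\le CR^D\,\|K\mu\|_{B_{R+1}\setminus B_R}\,\|u\|_{B_{R+2}},\label{eq:green}\\
\|K\mu\|_\infty&\le CR^{2m-D}\|\mu\|+C\|K\mu\|_{B_R^c}.\label{eq:max}
\end{align}
\end{lemma}

\begin{proof}
Put $v=K\mu$. We have $\int\eta_Ru\,d\mu=\CalE(v,\eta_Ru)=\int v\,P(\eta_Ru)$. The function $P(\eta_Ru)$ is supported in $B_{R+1}\setminus B_R$. By \eqref{eq:analytic} with $s=1$, it is bounded by $C\|u\|_{B_{R+2}}$. This proves \eqref{eq:green}.

By the Sobolev and Bramble--Hilbert inequalities, there is a polynomial $Q$ of degree less than $m$ with $\|v-Q\|_{B_{2R}}\le CR^{m-D/2}|v|_{H^m}$. Also $\|Q\|_{B_{2R}}\le C\|Q\|_{B_{2R}\setminus B_R}$, and $c|v|_{H^m}^2\le\CalE(v,v)\le\|\mu\|\,\|v\|_\infty$. Hence
\[
\|v\|_\infty\le CR^{m-D/2}\big(\|\mu\|\,\|v\|_\infty\big)^{1/2}+C\|v\|_{B_R^c},
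\]
and \eqref{eq:max} follows from Young's inequality.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mu$ be supported in a ball $B$, and suppose that $|\int u\,d\mu|\le\theta\|u\|_{X\cap B}+\theta'\|u\|_B$ for all $u\in\CalH(B)$. Then there are measures $b$ on $X\cap B$ and $g$ on $B$ such that $\|b\|\le\theta$, $\|g\|\le\theta'$ and $K(b+g-\mu)=0$ outside $B$.
\end{lemma}

\begin{proof}
Embed $\CalH(B)$ in $\Real^{X\cap B}\times C(B)$ by $u\mapsto(u|_{X\cap B},u)$. The Hahn--Banach and Riesz theorems give $b$ and $g$ with the stated norms such that $b+g-\mu$ annihilates $\CalH(B)$. Now take $u=K(\cdot,t)$ with $t\notin B$.
\end{proof}

We start from the regularized Lagrange functions $\chi_i=K\mu_i$, where $\mu_i=(\BK+\BI)^{-1}e_i$. Their exponential decay follows from a standard cutoff argument; compare \cite{HNW10,SSO21}. We include it because our design need not be separated.

\begin{lemma}\label{lem:lagrange}
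$|\chi_i(t)|\le C\ell^me^{-c|t-x_i|/\ell}$ and $|(\mu_i)_j|\le Ce^{-c|x_j-x_i|/\ell}$.
\end{lemma}

\begin{proof}
Let $\CalB(u,v)=\CalE(u,v)+\sum_ju(x_j)v(x_j)$. Since $(\mu_i)_j=\delta_{ij}-\chi_i(x_j)$, we have $\CalB(\chi_i,v)=v(x_i)$ for all $v$. Taking $v=\chi_i$ gives $\CalB(\chi_i,\chi_i)\le1$. For a set $U$, put
\[
N_U(v)=\sum_{l=0}^m\ell^{2(l-m)}|v|_{H^l(U)}^2+\sum_{x_j\in U}v(x_j)^2 ,
\]
and omit $U$ when it is the whole torus.

By Lemma~\ref{lem:remez}(i) and Markov's polynomial inequality, a polynomial of degree less than $m$ is bounded on a ball of radius $C\ell$ by twice its maximum at the design points there. Apply the Bramble--Hilbert lemma on a cover by such balls with bounded overlap. This gives
\[
|v|_{H^l}^2\le C\ell^{2(m-l)}|v|_{H^m}^2+C\ell^{D-2l}\sum_jv(x_j)^2,
\]
so $N(v)\le C\CalB(v,v)$. Conversely, since $h\ell\le1$, the contribution of $U$ to $\CalB(u,v)$ is at most $CN_U(u)^{1/2}N_U(v)^{1/2}$ in absolute value.

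Let $E(r)=N_{B(x_i,r)^c}(\chi_i)$, so that $E(r)\le N(\chi_i)\le C$. For $\ell\le r\le c_0/h$, choose $\eta$ equal to $0$ on $B(x_i,r)$ and to $1$ outside $B(x_i,r+\ell)$, with derivatives of order $l$ bounded by $C\ell^{-l}$. Then $\CalB(\chi_i,\eta\chi_i)=0$, and so
\[
E(r+\ell)\le C\CalB(\eta\chi_i,\eta\chi_i)=-C\CalB((1-\eta)\chi_i,\eta\chi_i)\le C\{E(r)-E(r+\ell)\}.
\]
Iterating gives $E(r)\le Ce^{-cr/\ell}$. This extends to all $r$ with a smaller $c$, because the torus has diameter $\CalO(1/h)$. The bound on $\mu_i$ follows at once, and the bound on $\chi_i$ follows from the Sobolev inequality on $B(t,\ell)$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:construct}

Fix $i$, centre all balls at $x_i$, and let $C_1\rho_n\le R\le c_0/(6h)$. We write $\delta$ for any quantity bounded by $R^Ce^{-cR/\ell}$, with $c$ and $C$ independent of $C_1$. By taking $C_1$ large, we can make $\delta$ smaller than any prescribed negative power of $R$.

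\emph{Step 1: making the support compact.} Let $a^0=\eta_{R-2}\mu_i$. By Lemmas~\ref{lem:lagrange} and~\ref{lem:remez}(i), $\|a^0-\mu_i\|\le\delta$. By \eqref{eq:green} and Lemma~\ref{lem:lagrange}, $|\int u\,da^0|\le\delta\|u\|_{B_R}$ for all $u\in\CalH(B_R)$. Lemma~\ref{lem:dual}, applied to $-a^0$ with $\theta=0$, gives a measure $g_0$ on $B_R$ with $\|g_0\|\le\delta$ such that
\[
\tilde\chi=K(a^0+g_0)
\]
vanishes outside $B_R$. The difference $\tilde\chi-\chi_i$ is the potential of a measure of norm at most $\delta$, and it equals $-\chi_i$ outside $B_R$. Hence $\|\tilde\chi-\chi_i\|_\infty\le\delta$ by \eqref{eq:max}.

\emph{Step 2: moving the residual source onto the design.} Let $R_l=2^lR$, and let $J\ge1$ be the largest integer with $R_J\le c_0/(3h)$. Suppose that $l<J$ and that $g_l$ is supported in $B_{R_l}$. Theorem~\ref{thm:sampling} and Lemma~\ref{lem:dual} give measures $b_l$ on $X\cap B_{R_{l+1}}$ and $g_{l+1}$ on $B_{R_{l+1}}$ with
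\[
\|b_l\|\le C\|g_l\|,\qquad\|g_{l+1}\|\le e^{-cR_l^\beta}\|g_l\|,
\]
such that $v_l=K(b_l+g_{l+1}-g_l)$ vanishes outside $B_{R_{l+1}}$. By \eqref{eq:max}, $\|v_l\|_\infty\le CR_l^{2m}\|g_l\|$. Since $R_J\ge c/h$ and $|K|\le n^C$, we conclude that
\begin{equation}\label{eq:steps}
\|b_0\|+\|v_0\|_\infty\le\delta,\qquad \|b_l\|+\|v_l\|_\infty\le\delta e^{-cR_l^\beta}\ \ (l\ge1),\qquad \|Kg_J\|_\infty\le\delta e^{-ch^{-\beta}} .
\end{equation}
Take $a=a^0+\sum_{l<J}b_l$ as row $i$ of $\BA$. The residuals telescope, so
\[
\phi_i=Ka=\tilde\chi+\sum_{l<J}v_l-Kg_J .
\]

\emph{Step 3: decay.} At distance $r>2R$ from $x_i$, the function $\tilde\chi$ and the measure $a^0$ vanish. So do $v_l$ and $b_l$, unless $l\ge1$ and $R_{l+1}\ge r$. Also $r\le C/h$. By \eqref{eq:steps}, both $\phi_i$ and $a$ are bounded there by $e^{-cr^\beta}$. With $R=C_1\rho_n$, this is (a).

\emph{Step 4: stability.} Let $\BM=\BA(\BK+\BI)$. Its entries satisfy
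\[
\BM_{ij}-\delta_{ij}=(\phi_i-\chi_i)(x_j)+(a-\mu_i)_j ,
\]
which is at most $\delta$ in absolute value by Step 1 and \eqref{eq:steps}. For $|x_i-x_j|>2R$, Step 3 gives $|\BM_{ij}|\le2e^{-c|x_i-x_j|^\beta}$. By Lemma~\ref{lem:remez}(i), every absolute row sum and column sum of $\BM-\BI$ is at most $CR^D\delta+Ce^{-cR}\le1/2$. This proves (b) and shows that $\BA$ is invertible.

For (c), note that $|\CalE(v,v)|\le C\|v\|_{H^m}^2$. On a separated design, disjoint bump functions interpolate any vector $b$ by a function $v$ with $\CalE(v,v)\le C\|b\|_2^2$. Then
\[
\|b\|_2^2=\CalE(Kb,v)\le C(b^\top\BK b)^{1/2}\|b\|_2,
\]
so $\BK\succeq c\BI$. For any $s\ge0$,
\begin{equation}\label{eq:cond}
\BPhi+s\BA=\BM(\BK+\BI)^{-1}(\BK+s\BI).
\end{equation}
The singular values of this matrix lie in $[c,C]$ if $1/\Gamma\le s\le\Gamma$, and also if $0\le s\le\Gamma$ and the design is separated. The case $s=0$ is (c). The case $s=\sigma^2/\tau$ is used in Corollary~\ref{cor:train}.\qed

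\subsection{Proof of Theorem~\ref{thm:alg}}

The constants $c,C$ in the estimates below do not depend on $C_1$ or $C_2$. We choose $C_2$ first and $C_1$ afterwards. By \eqref{eq:k}, $R\ge C_1\rho_n$ and $R^\beta\ge C_1^\beta\log(n/\eps)$, so we may assume $e^{-cR^\beta}\le w^{-2}$. The hypothesis on $k$, with a small enough constant, ensures that $8R\le c_0/(3h)$.

We first bound the minimum of \eqref{eq:LS}. The vector $a^0+b_0$ of Section~\ref{app:construct} is supported in $B(x_i,2R)\subset B(z,3R)$, and
\[
K(a^0+b_0)=\tilde\chi+v_0-Kg_1 .
\]
Its residuals on $I$ are at most $\delta+n^Cw^{-2}$, and its potential is at most $n^Cw^{-2}$ on $I'$. For large $C_2$ and $C_1$, the minimum of \eqref{eq:LS} is therefore at most $R^{-2D-2}$.

Let $a$ be the minimizer and $\phi_i=Ka$. Since $\BK_{II}+\BI\succeq\BI$, we have $\|a\|_2\le2$ and $\|\phi_i\|_\infty\le n^C$. Also $|\phi_i(x_j)|\le1/w$ for $j\in I'$, and $P\phi_i=0$ outside $B(z,3R)$. Apply Theorem~\ref{thm:sampling} to $\phi_i$ at every centre $z'$ with $|z'-z|=6R$. It gives $|\phi_i|\le n^C/w$ on the shell $5R\le|t-z|\le7R$. Now \eqref{eq:green} with radius $5R$ yields
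\begin{equation}\label{eq:annih}
\Big|\sum_ja_ju(x_j)\Big|\le n^Cw^{-1}\|u\|_{B(z,5R+2)}\qquad\text{for all }u\in\CalH(B(z,5R+2)).
\end{equation}
Taking $u=K(\cdot,t)$ with $t\notin B(z,6R)$, we obtain
\begin{equation}\label{eq:trunc}
\|\phi_i-\psi_i\|_\infty\le n^C/w .
\end{equation}

Let $\BM=\BA(\BK+\BI)$. In row $i$ of $\BM-\BI$, the entries indexed by $I$ are at most $R^{-D-1}$, and their points lie within distance $4R$ of $x_i$. All other entries are at most $n^C/w$. Row and column sums give $\|\BM-\BI\|_2\le C/R+n^C/w\le1/2$. This proves (b), and (c) follows from \eqref{eq:cond}. Moreover $\BA^{-1}=(\BK+\BI)\BM^{-1}$ has norm at most $n^C$, so
\[
\|K(X,t)-\BA^{-1}\psi(t)\|_2=\|\BA^{-1}(\phi(t)-\psi(t))\|_2\le n^C/w\le\eps
\]
for large $C_2$. Returning to the original units multiplies this error by $\tau\le1$.

All radii are at most $7R$, so Lemma~\ref{lem:remez}(i) gives the sparsity bounds. There are $\CalO(n/k)$ cubes, and neighbours are found by sorting the points into them. Within a cube, the problems \eqref{eq:LS} share one matrix with $\CalO(k)$ rows and columns. A QR factorization and $\CalO(k)$ solves cost $\CalO(k^3)$ operations, so the total is $\CalO(nk^2)$.\qed

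\begin{remark}\label{rem:whole}
Let $P$ be the Mat\'ern operator and $K_\infty$ its Green's function on $\Real^D$. Identify the torus with a cube, and suppose that $B(z,8R)$ lies inside it. Apply \eqref{eq:annih} with $u=K_\infty(\cdot,t)$ if $t\notin B(z,6R)$, and with $u=K_\infty(\cdot,t)-K(\cdot,t)$ otherwise. This shows that $\sum_j\BA_{ij}K_\infty(\cdot,x_j)$ is within $n^C/w$ of $\psi_i$ on all of $\Real^D$.
\end{remark}

\section{Technical Details of the Lower Bounds}\label{app:lower}

We keep the rescaled units and put $\kappa_h=\kappa h\le1$. The error in Definition~\ref{def:rep} becomes $\eps/\tau$. When $m$ is not an integer, we set $c_0=1/5$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\bar r$ be the mean of the rescaled radii, and put $R=C_3\max\{\bar r,1\}$ for a large constant $C_3$. By Jensen's inequality, the size is at least $\bar r^D$. We may assume $R\le c_0/(3h)$, since otherwise the size is at least $cn$. It suffices to prove that $R^\beta\ge c\log(1/\eps)$ for integer $m$, and that $R\ge c\min\{\log(1/\eps),1/h\}$ for other $m$. For large $n$, either bound forces $R=C_3\bar r$.

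\emph{Step 1: a large space of packets in one ball.} Fix $\theta_0\in(0,1)$, to be chosen in Step 2 independently of $C_3$. For a ball $B=B(z,R)$, let $S$ be the part of the separated subset that lies in $B$. Let $d$ be the number of $x_i\in B$ with $|x_i-z|>R-r_i$. For uniformly random $z$,
\[
\mathbb E|S|\ge|B|/\Gamma,\qquad \mathbb E\,d\le D|B|\bar r/R .
\]
If $C_3>D\Gamma/\theta_0$, there is therefore a centre with $d<\theta_0|S|$. Take it as the origin.

The remaining rows $i$ of $\BA$ with $x_i\in B$ are linearly independent and supported in $B$. They span a subspace of codimension $d$ in $\Real^{X\cap B}$. Its intersection $V$ with $\Real^S$ has codimension less than $\theta_0|S|$ in $\Real^S$. For $a\in V$, the function $a^\top\BA^{-1}\psi$ is a combination of functions $\psi_i$ that vanish outside $B$. Hence
\begin{equation}\label{eq:V}
\|Ka\|_{B^c}\le(\eps/\tau)\|a\|_2\qquad\text{for all }a\in V.
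\end{equation}

\emph{Step 2: integer $m$.} We construct a solution that detects some element of $V$. Put $\lambda=R^{1/(D-1)}$, which we may assume is at least $4$, and $\gamma=\lambda/(2R)$. For a unit vector $e$ and $x\in S$, define
\[
G(y)=\lambda e\cdot y+\tfrac12\gamma|y|^2,\qquad \xi_x=\nabla G(x),\qquad s_x=(|\xi_x|^2-\kappa_h^2)^{1/2}.
\]
Then $\lambda/2\le|\xi_x|\le3\lambda/2$ and $s_x\ge\lambda/4$. Let $j_x(v)$ be the average of $\cos(s_x\omega\cdot v)$ over the unit vectors $\omega\perp\xi_x$, and put
\[
u_x(y)=\exp\{\xi_x\cdot(y-x)\}\,j_x(y-x).
\]
We have $\Delta u_x=\kappa_h^2u_x$, so $Pu_x=0$. Define a matrix on $S\times S$ by
\[
\mathbf U_{xy}=\exp\{G(x)-G(y)\}\,u_x(y)=\exp\{-\gamma|y-x|^2/2\}\,j_x(y-x).
\]
Its diagonal entries equal $1$.

The standard decay of the Fourier transform of a sphere gives $j_x(v)^2\le C(\lambda|v|\sin\vartheta)^{2-D}$, where $\vartheta$ is the angle between $v$ and $\xi_x$. For $D=2$ this is the trivial bound. Now choose $e$ uniformly at random. The vector $\xi_x$ is parallel to $e+x/(2R)$, and $|x|/(2R)\le1/2$, so its direction has a bounded density on the unit sphere. Since $\sin^{2-D}\vartheta$ is integrable on that sphere, $\mathbb E\,j_x(v)^2\le C(\lambda|v|)^{2-D}$. By separation and summation over dyadic shells,
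\[
\mathbb E\sum_{y\ne x}\mathbf U_{xy}^2\le C\lambda^{2-D}\sum_{y\ne x}|y-x|^{2-D}\exp\{-\gamma|y-x|^2\}\le\frac{C\lambda^{2-D}}{\gamma}=2C .
\]
We may thus fix $e$ so that the Frobenius norm satisfies $\|\mathbf U\|_F^2\le C_4|S|$, where $C_4\ge1$ depends only on $D$ and $\Gamma$. Set $\theta_0=1/(4C_4)$.

Let $\Pi$ be the orthogonal projection onto $\{(\exp\{G(y)\}a_y)_{y\in S}:a\in V\}$. Then
\[
|S|=\operatorname{tr}(\mathbf U\Pi)+\operatorname{tr}(\mathbf U(\BI-\Pi))\le|S|\,\|\mathbf U\Pi\|_2+(\theta_0|S|)^{1/2}\|\mathbf U\|_F ,
\]
so $\|\mathbf U\Pi\|_2\ge1/2$. Since $|G|\le2\lambda R=2R^\beta$ on $B$, there are a unit vector $a\in V$ and a point $x\in S$ with
\[
\Big|\sum_{y\in S}a_yu_x(y)\Big|\ge\exp\{-CR^\beta\}.
\]
By \eqref{eq:green} and \eqref{eq:V}, the left side is at most $(\eps/\tau)\exp\{CR^\beta\}$. For $\eps\le\tau^2$, this gives $R^\beta\ge c\log(1/\eps)$.

\emph{Step 3: non-integer $m$.} Take any unit vector $a\in V$. Put
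\[
\hat a(\omega)=\sum_{x\in S}a_xe^{-\mathrm i\omega\cdot x},\qquad \hat g(\omega)=\int_BKa(t)\,e^{-\mathrm i\omega\cdot t}\,dt .
\]
Both functions are entire. By \eqref{eq:matern} and \eqref{eq:V},
\begin{equation}\label{eq:symbol}
|\hat a(\omega)-(\kappa_h^2+|\omega|^2)^m\hat g(\omega)|\le(1+|\omega|^2)^m\,n\eps/\tau\qquad\text{for }\omega\in2\pi h\Z^D .
\end{equation}

We first find a bounded frequency at which $\hat a$ is large, by Ingham's argument \cite{Ing36}. By dilation, choose a Schwartz function $\varphi$ with $\varphi(0)=1$ and with $\hat\varphi\ge0$ supported in $|\omega|\le C$, such that $\sum_{v\in Y\setminus\{0\}}|\varphi(v)|\le1/2$ for every separated set $Y\ni0$ in $\Real^D$. Poisson summation over $\omega\in2\pi h\Z^D$ gives
\[
\frac1n\sum_\omega\hat\varphi(\omega)|\hat a(\omega)|^2\ge\frac12,\qquad\frac1n\sum_\omega\hat\varphi(\omega)\le\frac32 .
\]
So $|\hat a(\omega^*)|\ge1/2$ at some lattice frequency $\omega^*=(\omega_1^*,\omega')$ with $|\omega^*|\le C$.

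Put $b=(\kappa_h^2+|\omega'|^2)^{1/2}$, and fix a constant $T\ge2(b+|\omega_1^*|)$. The functions $F_1(\zeta)=\hat a(\zeta,\omega')$ and $F_2(\zeta)=\hat g(\zeta,\omega')$ are bounded by $M=n^Ce^{CR}$ for $|\zeta|\le4T$. Call a quantity \emph{small} if it is at most $CM(\eps+e^{-1/h})^\theta$ in absolute value, for some constants $C$ and $\theta\in(0,1]$. We need the following fact.

\begin{quote}
Let $F$ be holomorphic and bounded by $CM$ on a fixed bounded domain $U$, and let $I\subset U$ be a fixed real interval. If $F$ is small on $I\cap2\pi h\Z$, then $F$ is small on every fixed compact subset of $U$.
\end{quote}

To see this, shrink $I$ until its length is at most half its distance to $\partial U$. Put $\delta=(\eps+e^{-1/h})^\theta$ and $q=\lceil c\log(1/\delta)\rceil$, with $c$ small. Since $q\le c/h+1$, there are $q$ equally spaced lattice points in $I$ whose convex hull contains the middle third of $I$. Polynomial interpolation at these points has Lebesgue constant at most $2^q$. By Cauchy's estimate, its remainder is at most $CM2^{-q}$. Hence $|F|\le CM(2^q\delta+2^{-q})$ on the middle third, which is small. The fact now follows from the two-constants theorem \cite[Section 4.3]{Ran95}: a holomorphic function bounded by $1$ on $U$ and by $\delta'\le1$ on a fixed segment is bounded by a fixed positive power of $\delta'$ on each fixed compact set.

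Let $U=\{T/2<|\zeta|<4T,\ -\pi/2<\arg\zeta<3\pi/2\}$. Let $Q$ be the branch of $(b^2+\zeta^2)^m$ on $U$ that is positive on the positive axis. On the negative axis, $Q=e^{2\pi\mathrm im}|Q|$. By \eqref{eq:symbol}, $F_1-QF_2$ is small at the lattice points of $[T,2T]$. By the fact, it is small on $[-2T,-T]$. At the lattice points of this second interval, \eqref{eq:symbol} says that $F_1-e^{-2\pi\mathrm im}QF_2$ is also small. Since $e^{2\pi\mathrm im}\ne1$, it follows that $F_1$ is small at these points.

Applying the fact to $F_1$ on the disc $|\zeta|<4T$, we find that $F_1(\omega_1^*)$ is small. That is,
\[
\tfrac12\le n^Ce^{CR}(\eps+e^{-1/h})^\theta .
\]
For $\eps\le n^{-C}$ with $C$ large, this gives $R\ge c\min\{\log(1/\eps),1/h\}$.\qed

\begin{remark}\label{rem:sep}
Under Condition~\ref{cond:T}, divide the torus into at most $2^Dn$ congruent cubes with side in $[1/2,1]$. By the inequality of arithmetic and geometric means, all design points fall in a given union of at most $\theta n$ cubes with probability at most $(\Gamma\theta)^n$. There are at most $2^{2^Dn}$ such unions. For small $\theta$, more than $\theta n$ cubes are therefore occupied with probability at least $1-e^{-n}$. Choosing pairwise non-adjacent occupied cubes gives at least $3^{-D}\theta n$ points at mutual distance at least $1/2$.
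\end{remark}

\subsection{Proof of Theorem~\ref{thm:defect}}

Let $x_1=(1/2,0,\dots,0)$ be the displaced point, and put $R=c_0/(3h)$. In coordinates $y=(y_1,\dots,y_D)$ on $B(x_1,R+2)$, define
\[
u(y)=\sin(\pi y_1)\exp\{(\pi^2+\kappa_h^2)^{1/2}y_2\}.
\]
Then $Pu=0$, $u(x_1)=1$, and $u$ vanishes at every other design point of the ball. Moreover $|u|\le e^{4r}$ on $B(x_1,r)$.

Apply \eqref{eq:green}, centred at $x_1$, with $\mu$ equal to row $i$ of $\BA$. Its left side is $|\BA_{i1}|$. Use radius $R$ if $|x_i-x_1|\le R/2$, and radius $1$ otherwise. In both cases the shell is at distance at least $R/2-2$ from $x_i$, so
\[
|\BA_{i1}|\le CR^DMe^{-C_*(R/2-2)}e^{4(R+2)}\le Me^{-2/h}
\]
for large $C_*$ and $n$. Since $\BK^{-1}=\BPhi^{-1}\BA$,
\[
c\tau\le\frac1{K(x_1,x_1)}\le(\BK^{-1})_{11}\le\|\BPhi^{-1}\|_2\,\sqrt n\,Me^{-2/h}.
\]
For large $n$, this gives $M\|\BPhi^{-1}\|_2\ge e^{1/h}$.\qed

\begin{thebibliography}{99}\small

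\bibitem{BCM99} R.~K. Beatson, J.~B. Cherrie and C.~T. Mouat. Fast fitting of radial basis functions: methods based on preconditioned GMRES iteration. \emph{Adv. Comput. Math.}, 11, 1999.

\bibitem{BG73} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7, 1973.

\bibitem{BLMS22} L.~Buhovsky, A.~Logunov, E.~Malinnikova and M.~Sodin. A discrete harmonic function bounded on a large portion of $\Z^2$ is constant. \emph{Duke Math. J.}, 171, 2022.

\bibitem{CDT22} H.~Chen, L.~Ding and R.~Tuo. Kernel packet: an exact and scalable algorithm for Gaussian process regression with Mat\'ern correlations. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem{DTZ24} L.~Ding, R.~Tuo and L.~Zou. Beyond state space representation: a general theory for kernel packets. arXiv:2402.04022, 2024.

\bibitem{Domar58} Y.~Domar. On the existence of a largest subharmonic minorant of a given function. \emph{Ark. Mat.}, 3, 1958.

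\bibitem{FW95} S.~Floyd and M.~Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Mach. Learn.}, 21, 1995.

\bibitem{FHNWW13} E.~Fuselier, T.~Hangelbroek, F.~J. Narcowich, J.~D. Ward and G.~B. Wright. Localized bases for kernel spaces on the unit sphere. \emph{SIAM J. Numer. Anal.}, 51, 2013.

\bibitem{GR87} L.~Greengard and V.~Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.}, 73, 1987.

\bibitem{HNW10} T.~Hangelbroek, F.~J. Narcowich and J.~D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. \emph{SIAM J. Math. Anal.}, 42, 2010.

\bibitem{HS10} J.~Hartikainen and S.~S\"arkk\"a. Kalman filtering and smoothing solutions to temporal Gaussian process regression models. In \emph{IEEE Workshop on Machine Learning for Signal Processing}, 2010.

\bibitem{HMP26} M.~Hauck, C.~Ma and D.~Peterseim. Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230, 2026.

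\bibitem{HP23} M.~Hauck and D.~Peterseim. Super-localization of elliptic multiscale problems. \emph{Math. Comp.}, 92, 2023.

\bibitem{Hor63} L.~H\"ormander. \emph{Linear Partial Differential Operators}. Springer, 1963.

\bibitem{Ing36} A.~E. Ingham. Some trigonometrical inequalities with applications to the theory of series. \emph{Math. Z.}, 41, 1936.

\bibitem{KSGK24} M.~Kang, F.~Sch\"afer, J.~Guinness and M.~Katzfuss. Asymptotic properties of Vecchia approximation for Gaussian processes. arXiv:2401.15813, 2024.

\bibitem{LWG25} N.~Langren\'e, X.~Warin and P.~Gruet. Fast Gaussian process inference by exact Mat\'ern kernel decomposition. arXiv:2508.01864, 2025.

\bibitem{LRL11} F.~Lindgren, H.~Rue and J.~Lindstr\"om. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B}, 73, 2011.

\bibitem{MN57} C.~B. Morrey and L.~Nirenberg. On the analyticity of the solutions of linear elliptic systems of partial differential equations. \emph{Comm. Pure Appl. Math.}, 10, 1957.

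\bibitem{Rabut92} C.~Rabut. Elementary $m$-harmonic cardinal B-splines. \emph{Numer. Algorithms}, 2, 1992.

\bibitem{Ran95} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{SKO21} F.~Sch\"afer, M.~Katzfuss and H.~Owhadi. Sparse Cholesky factorization by Kullback--Leibler minimization. \emph{SIAM J. Sci. Comput.}, 43, 2021.

\bibitem{SSO21} F.~Sch\"afer, T.~J. Sullivan and H.~Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. \emph{Multiscale Model. Simul.}, 19, 2021.

\bibitem{SW92} K.~Seip and R.~Wallst\'en. Density theorems for sampling and interpolation in the Bargmann--Fock space II. \emph{J. Reine Angew. Math.}, 429, 1992.

\bibitem{TW03} J.~Tausch and J.~White. Multiscale bases for the sparse representation of boundary integral operators on complex geometry. \emph{SIAM J. Sci. Comput.}, 24, 2003.

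\end{thebibliography}
\end{document}
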